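# Over-the-Air Conformal Prediction without a Channel Model: Keyed Protocols and the Price of Reliability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider one-shot federated inference in which $K$ devices, each holding $n$ i.i.d. calibration scores, transmit simultaneously so that a server can calibrate a prediction set. The existing coverage guarantee for this setting requires exact channel inversion and Gaussian noise of known power. We show that the channel model can be dropped if the devices and the server share a random key hidden from the channel. Our protocol keeps its guarantee over every channel whose state is independent of the data, including nonlinear and adversarial channels that observe each device's waveform.

We then let the channel state carry $B\le K$ nats about the data. We require calibration-conditional coverage over all such channels, and ask by how much the coverage level must be inflated when the actual channel is the Gaussian multiple access channel. Fix the coverage level, the confidence and the number of quantization levels, and let $\rho$ be the energy per device. Once the resources exceed constant thresholds, the answer is of order
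$$\frac1{\sqrt{nK}}+\frac{\sqrt{1+B}}{K\sqrt{n\rho}} .$$
The upper and lower bounds agree up to constants, except when $1/\ln K<\rho<1$ and $B>K/\ln K$, where they differ by at most $O(\sqrt{\ln K})$. For $B=0$, this is also the optimal order for protocols that know the channel.

## I. Introduction

*Conformal prediction* (CP) turns a pre-trained model into a set predictor whose coverage holds for every data distribution [2]. When the calibration data reach the server over a wireless link, a second model enters the guarantee, namely that of the channel. This paper asks whether that model can also be removed, and at what cost.

### A. Reliable Inference over an Unknown Channel

Zhu et al. [1] introduced wireless federated conformal prediction (WFCP). Devices superpose their score histograms using type-based multiple access (TBMA), and the server takes a quantile of the noisy sum at a corrected level. The bandwidth does not grow with the number of devices, and the signals add coherently.

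The correction in [1] is computed from the channel model. A gain error, an amplifier nonlinearity or a jammer can bias the received histogram, and the guarantee then no longer applies. Superposition makes such failures hard to detect, since the server decodes no individual message that it could check.

We seek a protocol that is reliable on *every* channel and informative on a good one. On a bad channel it should enlarge its prediction sets by itself.

### B. Conformal Calibration with Decoys

Our protocol mixes the TBMA slots with secret *decoy* slots, whose expected occupancy the server knows. Each device picks at most one slot, in such a way that the law of all the waveforms depends only on the expected occupancies. We randomize these so that, even to an observer who knows them and the score distribution, every slot is a decoy with probability at least $1/9$. A channel is therefore unlikely to distort many slots without distorting a decoy. The error measured on the decoys replaces the model-based correction.

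This argument fails if the channel is correlated with the data, as when a device's location affects both its scores and its fading. We show that such dependence has an unavoidable cost, and we determine its order.

### C. Related Work

*Federated CP.* Humbert et al. [4] proved marginal and calibration-conditional guarantees for quantile-of-quantiles protocols over noiseless links. We use their local order statistics. Byzantine-robust methods [5], [6] examine the devices' reports separately, which superposition does not allow. Private CP [7] compensates for randomization of a known law. The closest work to ours is [1].

*Over-the-air computation.* TBMA was introduced in [8], and its histogram detection problem is studied in [9] under ideal channel compensation. Minimax estimation over a known Gaussian multiple access channel is treated in [10]. Non-coherent schemes [11] can dispense with instantaneous channel knowledge, but their analysis uses a statistical channel model.

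*Authentication.* Auditing a channel with secretly varied intensities is the idea of decoy states in quantum key distribution [12]. Verification of an untrusted aggregator goes back at least to [13]. Our checksum in Sec. V-B is a real-valued counterpart of algebraic manipulation detection and homomorphic authentication codes [14], [15]. Those codes need exact finite-field sums, whereas our protocols work with noisy real sums, even when $\rho\ll1$. To reduce bandwidth, we use a variant of the dyadic sketch of [16].

### D. Contributions and Organization

All results assume i.i.d. scores, and our protocols use a hidden shared key.

- We give a protocol that is reliable over every channel with data-independent state, and we bound its inflation on linear channels with unknown gains (Theorem 1).
- We extend reliability to channels with $B$ nats of information about the data (Theorem 2). For channels that know all the data, we do so with only polylogarithmic dependence on the number of quantization levels (Theorem 3).
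- We prove a converse for arbitrary one-shot protocols of any bandwidth (Theorem 4). This gives the characterization in the abstract (Theorem 5).

Sec. II defines the problem, and Sec. III collects two standard reductions. Secs. IV and V present the protocols, Sec. VI the converse, and Sec. VII concludes. The main proofs are in the Appendix.

## II. Setting and Problem Definition

### A. Setting and Data Model

A fixed model assigns to each input $x$ and label $y$ a quantized nonconformity score $s(x,y)\in\{1,\dots,M\}$, where $M\ge2$. Device $k$ holds a set $\mathcal D_k$ of $n$ scores. These $nK$ scores and the test score are i.i.d. with unknown distribution function $F$, where $F(0)=0$.

The server selects a threshold $\hat m\in\{1,\dots,M\}$ and predicts
$$\Gamma(x)=\{y:s(x,y)\le \hat m\}.$$
The test point is independent of the calibration phase, so the calibration-conditional coverage is $F(\hat m)$. The target level is $q=1-\alpha\in(0,1)$, and $\delta\in(0,1/4]$ is the allowed failure probability.

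### B. Communication Model

The devices and the server share a random *key*. Device $k$ maps its data, the key and private randomness to a waveform $u_k\in\mathbb R^T$ with $\|u_k\|^2\le\rho$. The server computes $\hat m$ from the key and the received vector $v\in\mathbb R^T$.

The *nominal channel* is
$$v=\sum_{k=1}^K u_k+z,\qquad z\sim\mathcal N(0,\mathbf I_T).\tag{1}$$
With this normalization, $\rho=T\cdot\mathrm{SNR}$.

A general *channel* consists of a state $H$ and an arbitrary Markov kernel from $(u_1,\dots,u_K,H)$ to $v$. It may be chosen with knowledge of $F$ and of the protocol. The state may depend on the data, but $(H,\mathcal D_1,\dots,\mathcal D_K)$ is independent of the key and of the private randomness. The channel's *leakage* is the mutual information $I(H;\mathcal D_1,\dots,\mathcal D_K)$, in nats.

Channels of zero leakage include data-independent fading, multipath, asynchrony and hardware distortion. They also include adversaries of unlimited power who observe every waveform without noise.

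### C. Reliability and Margin

For $B\in[0,\infty]$, a protocol is *$B$-reliable* if, for every $F$ and every channel of leakage at most $B$,
$$\Pr\big(F(\hat m)\ge q\big)\ge1-\delta.\tag{2}$$
This is calibration-conditional validity [3]. It also yields the marginal guarantee of [1]: for $\delta<\alpha$, running the protocol at level $q+\delta$ gives coverage at least $(1-\delta)(q+\delta)\ge q$.

A protocol has *margin* $\epsilon$ on a given channel if, for every $F$,
$$\Pr\big(F(\hat m-1)<q+\epsilon\big)\ge1-\delta.\tag{3}$$
On this event, $\Gamma(x)$ is contained, for every $x$, in the set of an oracle that knows $F$ and uses level $q+\epsilon$. The margin therefore controls the set size.

Let $\epsilon^*(B)$ be the infimum of the margins on channel (1) of $B$-reliable protocols.

A key is necessary. Without one, a channel can simulate the nominal output for scores identically equal to $1$, so no $0$-reliable protocol has margin $\alpha$ or less.

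Throughout, $C$ denotes a universal constant that may change between occurrences, and
$$\Lambda=\ln(M/\delta),\qquad \bar B=\min\{B,K\}.$$

## III. Background on Quantile Estimation

### A. Local Quantiles

As in [4], device $k$ computes its $\lceil nq\rceil$-th smallest score $\theta_k$. Its distribution function is $G(m)=\beta(F(m))$, where
$$\beta(t)=\Pr\big(\mathrm{Bin}(n,t)\ge\lceil nq\rceil\big)$$
is strictly increasing. Given an estimate $\hat G$ and a radius $\eta\ge0$, the server sets
$$\hat m=\min\big(\{m<M:\hat G(m)\ge\beta(q)+\eta\}\cup\{M\}\big).\tag{4}$$

**Lemma 1.** There is $\kappa\in(0,1]$, depending only on $\alpha$, with the following property. If $\max_{m<M}|\hat G(m)-G(m)|\le\eta$, then $F(\hat m)\ge q$. If also $2\eta\le\eta'\le\kappa$, then $F(\hat m-1)<q+\eta'/(\kappa\sqrt n)$.

*Proof:* Rule (4) gives $G(\hat m)\ge\beta(q)$ and $G(\hat m-1)<\beta(q)+2\eta$. We have
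$$\beta'(t)=n\Pr\big(\mathrm{Bin}(n-1,t)=\lceil nq\rceil-1\big).$$
By Stirling's formula, this is at least $c\sqrt n$ on $[q,q+\alpha/(2\sqrt n)]$ for some $c=c(\alpha)\in(0,1]$. Take $\kappa=c\alpha/2$. ∎

### B. Dyadic Intervals

Let $L=\lceil\log_2M\rceil$. Let $\mathcal V$ be the family of dyadic subintervals of $\{1,\dots,2^L\}$ with lengths $1,2,\dots,2^{L-1}$, so that $|\mathcal V|<4M$.

Device $k$ draws one of the $L$ lengths uniformly and takes the interval $A_k$ of that length containing $\theta_k$. The $A_k$ are i.i.d. with law $p(A)=\Pr(\theta_k\in A)/L$. For $m<M$, the set $\{1,\dots,m\}$ is the disjoint union of a family $\mathcal V_m\subseteq\mathcal V$ of at most $L$ intervals. Hence
$$G(m)=L\sum_{A\in\mathcal V_m}p(A).\tag{5}$$

## IV. Wireless Conformal Prediction with Decoys

### A. Communication Protocol

Let $R=\lceil C_0\Lambda\rceil$ for a sufficiently large universal constant $C_0$. Choose an integer $1\le d\le32M$, and set
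$$J=Rd,\qquad Z=12J\ln(4d).$$
The *slot key* gives each of $J$ slots, independently, one of two equally likely types.

- A *signal slot* $j$ has a family $\mathcal A_j\subseteq\mathcal V$ that contains each interval independently with probability $1/d$. It also has an independent factor $g_j$, uniform on $[1,2]$. We set $w_j(A)=g_j(1+d\,\mathbb 1\{A\in\mathcal A_j\})$.
- A *decoy slot* $j$ has a number $w_j$ with density proportional to $w^{-2}$ on $[1,2d+2]$. We set $w_j(A)=w_j$ for all $A$.

The key is *regular* if $\sum_jw_j(A)\le Z$ for every $A$. If it is not, the devices stay silent and the server outputs $M$.

For a regular key, device $k$ selects slot $j_k=j$ with probability $w_j(A_k)/Z$, and no slot with the remaining probability. Let $e_k\in\mathbb R^J$ be the indicator vector of its choice, which is zero if it selects none. The device transmits
$$u_k=\sqrt{\rho/2}\,(1,e_k),$$
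where coordinate $0$ is a pilot. Unused channel uses are left empty.

The *load* of slot $j$ is $w_j=\sum_Ap(A)w_j(A)$. For a signal slot it equals $g_j(1+d\,p(\mathcal A_j))$. Given a regular key,
$$j_1,\dots,j_K\ \text{ are i.i.d. with }\ \Pr(j_k=j)=w_j/Z.\tag{6}$$

### B. Set Predictor

A *front end* is any map from $v$ to an estimate $\hat w\in\mathbb R^J$ that does not use the key. The default is $\hat w_j=Zv_j/v_0$, or $0$ if $v_0=0$. The server measures its error on the decoys:
$$\Delta=\max_{j\ \mathrm{decoy}}|\hat w_j-w_j|.\tag{7}$$
It then computes
$$\hat p(A)=\operatorname{median}\Big\{\frac{\hat w_j/g_j-1}{d}:\ j\text{ is a signal slot with }A\in\mathcal A_j\Big\}.$$
Maxima and medians of empty sets are taken to be zero.

The server obtains $\hat G$ by substituting $\hat p$ in (5), and applies (4) with
$$\eta=L^2\Big(\frac\Delta d+\gamma\Big),\qquad \gamma=\begin{cases}8/d,&d<32M,\\0,&d=32M.\end{cases}\tag{8}$$

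### C. Reliability Analysis

**Theorem 1.** Let $T>R$ and $d=\min\{32M,\lfloor(T-1)/R\rfloor\}$.

(a) With any front end, the protocol is $0$-reliable.

(b) Consider a zero-leakage channel of the form $v=\sum_kh_ku_k+z$. Suppose the gains are fixed real numbers with $\sum_kh_k\ne0$, and $\Pr(|z_j|>t)\le2e^{-t^2/2}$ for all $j$ and $t\ge0$. Put
$$\sigma_h=\frac{\|h\|_2+\rho^{-1/2}}{|\sum_kh_k|},\qquad \eta_1=C\Big(\Lambda^{9/2}\sigma_h+\frac{\Lambda^3}T\Big).$$
If $\eta_1\le\kappa$, the protocol with the default front end has margin $\eta_1/(\kappa\sqrt n)$. The term $\Lambda^3/T$ can be omitted if $T>32MR$.

*Proof:* See Appendix A.

The protocol is told neither the gains nor the noise law. By part (a), the front end may be any equalizer or learned receiver, whose quality affects only the set size.

On channel (1), $\sigma_h=K^{-1/2}+1/(K\sqrt\rho)$. The same order holds whenever $|\sum_kh_k|$ and $\|h\|_2^2$ are both of order $K$, so channel inversion is unnecessary. Since $\sigma_h\ge K^{-1/2}$, the term $\Lambda^3/T$ is dominated as soon as $T\ge\sqrt K$.

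## V. Channels That Depend on the Data

Both protocols in this section select slots as above, but omit the pilot. Define
$$\bar w=\frac ZK\sum_ke_k,\qquad \Delta_0=Z\sqrt{\frac{\ln(16J/\delta)}{2K}}.$$
By (6) and Hoeffding's inequality, for every regular slot key and every channel,
$$\Pr\big(\|\bar w-w\|_\infty>\Delta_0\big)\le\delta/8.\tag{9}$$

### A. Masking

A channel that knows something about the data can identify signal slots by correlating them with that knowledge. We weaken this correlation with masks that the server can subtract.

Take $d=32M$ and $\tau=\delta/\big(16\sqrt{\Lambda(1+\bar B)}\big)$. Add to the key vectors $\mu_1,\dots,\mu_K\in[-1,1]^J$ whose entries are i.i.d. with density $\cos^2(\pi t/2)$. Set
$$u_k=\tfrac12\sqrt{\rho/J}\,(\tau e_k+\mu_k),\qquad \hat w=\frac Z{K\tau}\Big(2\sqrt{J/\rho}\;v-\sum_k\mu_k\Big),$$
using only the first $J$ channel uses. The server adds $2\Delta_0$ to (7) and proceeds as before.

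**Theorem 2.** Let $T\ge32MR$ and $B\in[0,\infty]$. The masked protocol is $B$-reliable. On channel (1) it has margin $\eta_2/(\kappa\sqrt n)$, provided that
$$\eta_2:=C_{M,\delta}\Big(\frac1{\sqrt K}+\frac{\sqrt{1+\bar B}}{K\sqrt\rho}\Big)\le\kappa .$$
Here $C_{M,\delta}$ depends only on $M$ and $\delta$.

*Proof:* See Appendix B.

### B. Analog Checksums

The constant $C_{M,\delta}$ is polynomial in $M/\delta$. For unlimited leakage, this can be avoided by masking only a short checksum.

Let $\Lambda'=\ln(KM/\delta)$ and $d=\min\{32M,\lfloor\min(T/2,K)/R\rfloor\}$. For $i\le R$, add to the key independent variables $r_i\sim\mathcal N(0,\mathbf I_J)$ and $\mu_{k,i}\sim\mathcal N(0,1)$. Define the tags
$$t_{k,i}=\mu_{k,i}+K^{-1/2}\langle r_i,e_k\rangle .$$
Device $k$ sends $\sqrt{\rho/2}\,e_k$ in the first $J$ channel uses. In use $J+i$ it sends $t_{k,i}$, clipped to $[-t_0,t_0]$ and multiplied by $c_0$, where $t_0=C\sqrt{\Lambda'}$ and $c_0=\sqrt{\rho/(2Rt_0^2)}$.

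The server computes
$$\hat w=\frac{Z\,(v_1,\dots,v_J)}{K\sqrt{\rho/2}},\qquad E_i=\frac{v_{J+i}/c_0-\sum_k\mu_{k,i}}{\sqrt K}-\frac{\langle r_i,\hat w\rangle}Z,$$
and replaces (7) by $\Delta=4Z\max_i|E_i|+\Delta_0$.

**Theorem 3.** Let $\min(T/2,K)\ge R$. The checksum protocol is $\infty$-reliable. On channel (1) it has margin $\eta_3/(\kappa\sqrt n)$, provided that
$$\eta_3:=C(\Lambda')^{11/2}\Big(\frac1{\sqrt K}+\frac1{\sqrt{K\rho}}+\frac1T\Big)\le\kappa.$$

*Proof:* See Appendix C.

## VI. The Price of Reliability

The converse applies to all one-shot protocols, with any $T$, any key and device-specific nonlinear encoders.

**Theorem 4.** Let $K\ge3$, and suppose a protocol has margin $\epsilon$ on channel (1). There is $c_\alpha>0$, depending only on $\alpha$, such that the following hold.

(a) If the protocol satisfies (2) on channel (1) for every $F$, then
$$\epsilon\ge\frac{c_\alpha}{\sqrt n}\min\Big\{1,\ \frac1{\sqrt K}+\frac1{K\sqrt\rho}\Big\}.$$

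(b) If it is $B$-reliable and $\rho\le1/\ln K$, then
$$\epsilon\ge\frac{c_\alpha}{\sqrt n}\min\Big\{1,\ \frac{\sqrt{\bar B}}{K\sqrt\rho}\Big\}.$$

*Proof:* See Appendix D.

The channel used in part (b) is an ordinary linear channel with Gaussian noise, whose gain errors are correlated with the devices' data.

**Theorem 5.** Fix $\alpha$, $\delta$ and $M$, and let
$$\epsilon_0=\frac1{\sqrt{nK}}+\frac{\sqrt{1+\bar B}}{K\sqrt{n\rho}}.$$
There are $c_*,C_*>0$, depending only on $\alpha,\delta,M$, such that whenever $\min\{T,K,K^2\rho/(1+\bar B)\}\ge C_*$,
$$c_*\,\epsilon_0/\vartheta\ \le\ \epsilon^*(B)\ \le\ C_*\,\epsilon_0 .$$
Here $\vartheta=\sqrt{\ln K}$ if both $1/\ln K<\rho<1$ and $B>K/\ln K$, and $\vartheta=1$ otherwise.

*Proof:* The upper bound is Theorem 2. For $\rho\le1/\ln K$, the lower bound follows from the two parts of Theorem 4. For larger $\rho$ we have $(1+\bar B)/(K\rho)\le2\vartheta^2$, so part (a) suffices. ∎

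For $B=0$, Theorem 4(a) shows that knowing the channel improves the margin by at most a constant factor. For $B\le K/\ln K$, the total energy $K\rho$ needed to reach the centralized order $(nK)^{-1/2}$ is of order $1+B$. For $B\ge K$ and $\rho\le1/\ln K$, the noise term is of order $(nK\rho)^{-1/2}$, so the coherent gain of TBMA is lost.

## VII. Conclusions and Outlooks

With i.i.d. data and a hidden key, over-the-air conformal calibration needs no channel model for its coverage guarantee. For fixed $\alpha$, $\delta$ and $M$, the cost beyond a constant factor comes from dependence between the channel state and the data.

The guarantees require a fresh key for each calibration, and they do not cover a malicious device that holds the key. The constants are large and have not been optimized. The converse concerns calibration-conditional coverage rather than marginal coverage alone.

Two questions remain open. One is the exact rate in the range where $\vartheta>1$. The other is the dependence on $M$ at intermediate leakage.

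## Appendix

### A. Proof of Theorem 1

The first lemma shows that the estimator tolerates a few arbitrary errors.

**Lemma 2.** For every $F$, with probability at least $1-\delta/8$ the slot key is regular and has the following property. For all $\hat w$ and $\Delta\ge0$ such that fewer than $R/20$ slots have $|\hat w_j-w_j|>\Delta$, we have $\max_{m<M}|\hat G(m)-G(m)|\le\eta$, with $\eta$ as in (8).

*Proof:* Fix $A\in\mathcal V$. The variables $w_j(A)$ are independent and lie in $[0,4d]$. Their mean is at most
$$\tfrac12\cdot3+\tfrac12\cdot\tfrac43\ln(4d)\le2\ln(4d).$$
Thus $Z$ is at least six times their expected sum. By Chernoff's bound, the sum exceeds $Z$ with probability at most $2^{-Z/(4d)}\le2^{-4R}$.

The number of signal slots with $A\in\mathcal A_j$ is binomial with mean $R/2$. Call such a slot *crowded* if $p(\mathcal A_j\setminus\{A\})>\gamma$. Its conditional probability of being crowded is at most $1/8$. This follows from Markov's inequality if $d<32M$, and from $|\mathcal V|/d\le1/8$ if $d=32M$.

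Hence, except with probability $2e^{-R/C}$, there are at least $0.4R$ such slots and at most $0.1R$ of them are crowded. For large $C_0$, a union bound makes all these statements hold for every $A$ with probability at least $1-\delta/8$.

For a signal slot, $(w_j/g_j-1)/d=p(\mathcal A_j)$ and $g_j\ge1$. An uncrowded slot with $|\hat w_j-w_j|\le\Delta$ therefore contributes a value within $\Delta/d+\gamma$ of $p(A)$. Fewer than $0.15R$ slots fail these conditions, which is less than half of those entering the median. So $|\hat p(A)-p(A)|\le\Delta/d+\gamma$, and (5) completes the proof. ∎

The second lemma shows that large errors cannot avoid the decoys.

**Lemma 3.** Let $\xi\in\mathbb R^J$ be a random vector. Suppose there is a Markov kernel $\mathsf W$ such that, given any regular slot key, $\xi\sim\mathsf W(\cdot\mid w)$. Consider the event that the key is regular and at least $R/20$ slots satisfy
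$$|\xi_j|>\max_{i\ \mathrm{decoy}}|\xi_i|.$$
This event has probability at most $\delta/8$.

*Proof:* Redefining $\xi$ on irregular keys does not change the event. We may therefore assume that $\xi\sim\mathsf W(\cdot\mid w)$ for all keys.

The load of a signal slot is $g_jV$, where $V=1+d\,p(\mathcal A_j)\in[1,d+1]$ and $\mathbb EV=2$. Its density is supported on $[1,2d+2]$, and at a point $t$ it equals
$$\mathbb E\Big[\frac{\mathbb 1\{V\le t\le2V\}}V\Big]\le\frac{4\,\mathbb EV}{t^2}=\frac8{t^2}.$$
The density of a decoy load is at least $1/t^2$ on that interval. Given its load, a slot is thus a decoy with probability at least $1/9$.

The pairs (type, load) are independent across slots, and $\xi$ is conditionally independent of the types given $w$. Given $(w,\xi)$, the types are therefore independent, with the same probabilities as given $w$.

Order the slots by $|\xi_j|$, breaking ties by index. The event requires the $\lceil R/20\rceil$ largest all to be signal slots. This has probability at most $(8/9)^{R/20}\le\delta/8$. ∎

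**Reliability.** At zero leakage, $H$ is independent of the key and the waveforms jointly. By (6), the law of the waveforms given a regular key depends only on $w$. The same then holds for $v$ and for $\xi=\hat w-w$. Lemmas 2 and 3 show that $\max_{m<M}|\hat G(m)-G(m)|\le\eta$, with a regular key, except with probability $\delta/4$. Lemma 1 gives (a).

**Margin.** Given a regular key, let $\lambda_j=w_j/Z\le1$. Then
$$v_j-\lambda_jv_0=\sqrt{\rho/2}\sum_kh_k\big(\mathbb 1\{j_k=j\}-\lambda_j\big)+z_j-\lambda_jz_0 .$$
Apply Hoeffding's inequality, the noise tail bound and $\ln(J/\delta)\le C\Lambda$. Except with probability $\delta/2$, we have $|z_0|\le C\sqrt\Lambda$ and
$$\max_j|v_j-\lambda_jv_0|\le C\sqrt\Lambda\,(\sqrt\rho\,\|h\|_2+1).$$
Since $\eta_1\le1$, we also have $|v_0|\ge\frac12\sqrt{\rho/2}\,|\sum_kh_k|$. Hence $\Delta\le CZ\sqrt\Lambda\,\sigma_h$.

Finally, $Z/d\le C\Lambda^2$, $L\le C\Lambda$ and $\gamma\le C\Lambda/T$, with $\gamma=0$ if $T>32MR$. Thus $2\eta\le\eta_1$, and Lemma 1 gives (b). ∎

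### B. Proof of Theorem 2

Each coordinate of $u_k$ has magnitude at most $\sqrt{\rho/J}$, so the energy constraint holds. The server's estimate can be written as
$$\hat w=\bar w+\xi,\qquad \xi=\frac{2Z}{K\tau}\sqrt{J/\rho}\,\Big(v-\sum_ku_k\Big).\tag{10}$$
In particular, $\xi$ is determined by the waveforms and $v$.

**First step: The state is nearly independent of the waveforms.** We use the following strong data processing inequality [17]. Suppose a kernel from a finite alphabet has output densities that satisfy $\int(\sqrt f-\sqrt{f'})^2\le\varepsilon$ for every two inputs. Then $I(U;Y)\le\varepsilon I(U;X)$ for every Markov chain $U-X-Y$ whose last step is this kernel.

Shifting one mask coordinate by $\tau$ gives a squared Hellinger distance of at most
$$\tau^2\int_{-1}^1\Big(\frac{d}{dt}\cos\frac{\pi t}2\Big)^2dt=\frac{\pi^2\tau^2}4.$$
Two values of $e_k$ differ in at most two coordinates. The kernel from $e_k$ to $u_k$ therefore has $\varepsilon\le5\tau^2$.

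Condition on a regular slot key $\omega$, but not on the masks. The pairs $(\theta_k,u_k)$ are independent across $k$, and
$$(H,u_1,\dots,u_{k-1})-\theta_k-e_k-u_k$$
is a Markov chain. Writing $u=(u_1,\dots,u_K)$, we get
$$\begin{aligned}I(H;u)&=\sum_kI(H,u_1,\dots,u_{k-1};u_k)\\&\le5\tau^2\sum_kI(H,u_1,\dots,u_{k-1};\theta_k)\\&\le5\tau^2\sum_kI(H,\theta_1,\dots,\theta_{k-1};\theta_k)\\&=5\tau^2I(H;\theta_1,\dots,\theta_K).\end{aligned}$$
The last mutual information is at most $\min\{B,K\ln M\}\le\Lambda\bar B$.

On irregular keys $u=0$, and $H$ is independent of $\omega$. Hence $I(H;u,\omega)\le5\delta^2/256$. By Pinsker's inequality, replacing $H$ by an independent copy changes the law of $(\omega,H,u,v)$ by at most $\delta/8$ in total variation.

**Second step: Reliability.** With the independent copy, (6) shows that $\xi$ satisfies the hypothesis of Lemma 3. In the actual experiment, the event of that lemma thus has probability at most $\delta/4$.

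Outside that event and the event in (9), all but fewer than $R/20$ slots satisfy
$$|\hat w_j-w_j|\le\Delta_0+\max_{i\ \mathrm{decoy}}|\xi_i|\le2\Delta_0+\max_{i\ \mathrm{decoy}}|\hat w_i-w_i|.$$
By Lemma 2, the hypothesis of Lemma 1 holds except with probability $\delta/2$.

**Final step: Margin.** On channel (1), equation (10) gives, except with probability $\delta/2$,
$$\|\xi\|_\infty\le \frac{CZ\sqrt{J\Lambda}}{K\tau\sqrt\rho}.$$
The value of $\Delta$ used by the server is at most $\|\xi\|_\infty+3\Delta_0$, and $\gamma=0$. So $2\eta\le\eta_2$, and Lemma 1 applies. ∎

### C. Proof of Theorem 3

The slots and the tags each use energy at most $\rho/2$. Put $a=(\bar w-\hat w)/Z$. Substituting the definition of the tags gives
$$E_i=\frac{v_{J+i}/c_0-\sum_kt_{k,i}}{\sqrt K}+\langle r_i,a\rangle .\tag{11}$$

**Reliability.** Condition on the data, $H$, a regular slot key, all $e_k$, all unclipped tags and $v$. This fixes $a$ and the first term of (11).

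The waveforms are functions of the $e_k$ and the tags, so $v$ gives no further information about the $r_i$. Conditionally, the $r_i$ are therefore independent Gaussian vectors with precision matrix
$$\mathbf I+K^{-1}\sum_ke_ke_k^{\mathsf T}\preceq2\mathbf I .$$
The $E_i$ are then independent Gaussian variables with variance at least $\|a\|_2^2/2$. Whatever its mean, each satisfies $|E_i|<\|a\|_2/4$ with probability at most $1/(2\sqrt\pi)<1/3$.

Thus $\|a\|_2\le4\max_i|E_i|$ except with probability $3^{-R}\le\delta/8$. Together with (9), this gives $\|\hat w-w\|_\infty\le\Delta$. By Lemma 2, the hypothesis of Lemma 1 holds except with probability $3\delta/8$.

**Margin.** Each tag is centered Gaussian with variance at most $2$ given the $e_k$. So no tag is clipped, except with probability $\delta/8$.

On channel (1), $a$ is a multiple of the noise and is independent of the $r_i$. Since $R\le J\le K$, Gaussian tail bounds show that, except with probability $\delta/2$,
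$$\|a\|_2\le \frac{C\sqrt J}{K\sqrt\rho}\le \frac C{\sqrt{K\rho}},\qquad \max_i|\langle r_i,a\rangle|\le C\sqrt\Lambda\,\|a\|_2,\qquad \max_i|z_{J+i}|\le C\sqrt\Lambda .$$
Equation (11) then gives $\max_i|E_i|\le C(\Lambda')^{3/2}/\sqrt{K\rho}$. Also $\gamma\le C\Lambda/\min(T,K)$. Substituting in (8) yields $2\eta\le\eta_3$, and Lemma 1 applies. ∎

### D. Proof of Theorem 4

We repeatedly use the following fact. If $z$ is standard Gaussian and independent of $(X,X')$, then
$$\mathrm{TV}(X+z,X'+z)\le\tfrac12\,\mathbb E\|X-X'\|.\tag{12}$$

The main lemma says that, at low energy, reweighting the waveforms is hard to distinguish from reweighting the data distribution.

**Lemma 4.** Let $Q$ and $Q'=(1+\ell)Q$ be probability laws on a finite set, and let $\chi^2=\mathbb E_Q\ell^2$. Let $K\ge3$, and let $u_1,\dots,u_K$ be maps into $\mathbb R^T$ with $\|u_k(\cdot)\|^2\le\rho\le1/\ln K$. For i.i.d. $D_k\sim Q$, i.i.d. $D_k'\sim Q'$ and independent standard Gaussian $z$,
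$$\mathrm{TV}\Big(\sum_k\big(1+\ell(D_k)\big)u_k(D_k)+z,\ \ \sum_ku_k(D'_k)+z\Big)\le C\chi\sqrt{K\rho}.$$

*Proof:*

**First step: Reduction to two points.** The laws under which $\ell$ has mean zero form a polytope whose vertices are supported on at most two points. Write $Q$ as a mixture of these vertices. Then $Q'$ is the mixture, with the same weights, of the vertices multiplied by $1+\ell$.

Draw a component independently for each device, use the same components in both experiments, and condition on them. A one-point component has $\ell=0$ and contributes the same constant to both sums, so we ignore it.

For every other device, write its waveform as $m_k+\zeta_kb_k$, where $\zeta_k\in\{0,1\}$ and $\|b_k\|\le2\sqrt\rho$. Let $\zeta_k$ have mean $p_k\in(0,1)$ in the first experiment and $p_k+a_k$ in the second. Conditionally on the components,
$$\mathbb E[\ell(D_k)u_k(D_k)]=a_kb_k,\qquad \mathbb E[\ell(D_k)^2]=\frac{a_k^2}{p_k(1-p_k)}.$$
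Set
$$S^2=\sum_k\frac{a_k^2}{p_k(1-p_k)}.$$
Its average over the components is $K\chi^2$.

The vectors $\ell(D_k)u_k(D_k)-a_kb_k$ are conditionally independent and centered, and their sum has expected squared norm at most $\rho S^2$. By (12), we may replace $\ell(D_k)u_k(D_k)$ by $a_kb_k$ at a cost of $S\sqrt\rho/2$.

**Second step: Interpolation.** It remains to compare $Y_0$ and $Y_1$, where
$$Y_t=\sum_k\big(m_k+(\zeta_k+(1-t)a_k)b_k\big)+z,\qquad \zeta_k\sim\mathrm{Ber}(p_k(t)),\quad p_k(t)=p_k+ta_k .$$
Fix a measurable $f$ with values in $[0,1]$, and fix $t<1$. Let $\Phi_k(s)$ be $\mathbb Ef(Y_t)$ with $\zeta_k$ replaced by the real number $s$. Then
$$\frac d{dt}\mathbb Ef(Y_t)=\sum_ka_k\Big[\Phi_k(1)-\Phi_k(0)-p_k(t)\Phi_k'(1)-(1-p_k(t))\Phi_k'(0)\Big].\tag{13}$$

Devices with $b_k=0$ contribute nothing. For the others, let $z_{(k)}=\langle z,b_k\rangle/\|b_k\|$. Gaussian integration by parts gives
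$$\Phi_k^{(i)}(s)=\|b_k\|^i\,\mathbb E\big[\mathrm{He}_i(z_{(k)})f(Y_t)\big],\tag{14}$$
again with $\zeta_k$ replaced by $s$. Here $\mathrm{He}_i$ are the Hermite polynomials, which are orthogonal with $\mathbb E\,\mathrm{He}_i(z_{(k)})^2=i!$. In particular, $|\Phi_k^{(i)}|\le(2\sqrt\rho)^i\sqrt{i!}$.

**Third step: Writing each bracket as a difference.** The Euler–Maclaurin formula of order $r$ states that
$$\frac{\Phi'(0)+\Phi'(1)}2=\Phi(1)-\Phi(0)+\sum_{i=1}^rc_i\big(\Phi^{(2i)}(1)-\Phi^{(2i)}(0)\big)+\mathcal R,$$
where $|c_i|\le4(2\pi)^{-2i}$ and $|\mathcal R|\le4(2\pi)^{-2r}\sup|\Phi^{(2r+1)}|$.

Take $r=\lceil1/\rho\rceil$. Since $\rho<1$, we have $2r\rho\le4$ and $(2r+1)\rho\le5$. Using $(2r+1)!\le(2r+1)^{2r}$ and $5/\pi^2<e^{-1/2}$, the remainder for $\Phi_k$ satisfies
$$|\mathcal R_k|\le8\sqrt\rho\,\Big(\frac{(2r+1)\rho}{\pi^2}\Big)^r\le8\sqrt\rho\,e^{-1/(2\rho)}\le8\sqrt{\rho/K}.\tag{15}$$

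The bracket in (13) therefore equals $\Psi_k(0)-\Psi_k(1)-\mathcal R_k$, where
$$\Psi_k=\big(p_k(t)-\tfrac12\big)\Phi_k'+\sum_{i=1}^rc_i\Phi_k^{(2i)}.$$
By (14), $\Psi_k(s)=\mathbb E[\psi_k(z)f(Y_t)\mid\zeta_k=s]$ for $s\in\{0,1\}$, where $\psi_k$ is the corresponding combination of Hermite polynomials. Orthogonality gives
$$\mathbb E\psi_k^2\le\rho+16\sum_{i=1}^r\Big(\frac{2i\rho}{\pi^2}\Big)^{2i}\le C\rho,\tag{16}$$
because $2i\rho/\pi^2<1/2$ for $i\le r$.

**Final step: Cancellation across devices.** Define
$$W=\sum_ka_k\,\frac{\zeta_k-p_k(t)}{p_k(t)(1-p_k(t))}\,\psi_k(z).$$
Equation (13) becomes
$$\frac d{dt}\mathbb Ef(Y_t)=-\mathbb E[Wf(Y_t)]-\sum_ka_k\mathcal R_k .$$

Given $z$, the terms of $W$ are independent and centered, so they are orthogonal. By concavity, $p_k(t)(1-p_k(t))\ge(1-t)p_k(1-p_k)$. With (16), this gives $\mathbb EW^2\le C\rho S^2/(1-t)$.

By (15) and the Cauchy–Schwarz inequality, $|\sum_ka_k\mathcal R_k|\le8S\sqrt\rho$. Integrating over $t\in[0,1)$ yields $\mathrm{TV}(Y_0,Y_1)\le CS\sqrt\rho$. Averaging over the components proves the lemma. ∎

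We now prove the theorem. A margin remains a margin when it is increased, and the claimed bounds are at most $c_\alpha/\sqrt n$. We may thus assume that
$$0<\epsilon\le\frac{\min\{q,\alpha\}}{2\sqrt n}.$$

Consider scores in $\{1,2\}$. Let $Q$ and $Q'$ be the laws of $\mathcal D_k$ when $F(1)=q-\epsilon$ and $F(1)=q+\epsilon$, respectively. With $\ell=Q'/Q-1$,
$$\chi^2=\Big(1+\frac{4\epsilon^2}{(q-\epsilon)(\alpha+\epsilon)}\Big)^n-1\le C_\alpha n\epsilon^2.\tag{17}$$

Under $Q'$ and channel (1), condition (3) forces $\Pr(\hat m=1)\ge3/4$. Under $Q$ and any channel on which (2) holds, $\Pr(\hat m=1)\le1/4$. The server's observations in the two experiments must therefore be at total variation distance at least $1/2$.

We bound this distance conditionally on the key and all private randomness. The encoders are then deterministic.

*Part (a).* Use channel (1) in both experiments. Data processing and Pinsker's inequality bound the distance by $\chi\sqrt{K/2}$.

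Alternatively, couple each device's two data sets so that they differ with probability $\mathrm{TV}(Q,Q')\le\chi/2$. Then (12) bounds the distance by $K\chi\sqrt\rho/2$. Hence
$$\chi\ge\max\big\{(2K)^{-1/2},\ 1/(K\sqrt\rho)\big\},$$
and (17) gives (a).

*Part (b).* Assume $\bar B>0$. Under $Q$, use the channel $v=\sum_kh_ku_k+z$ with state $H=(h_1,\dots,h_K)$, where
$$h_k=1+\ell(\mathcal D_k)+\varsigma\nu_k,\qquad \varsigma^2=K\chi^2/\bar B,$$
and the $\nu_k$ are independent standard Gaussian variables. By the Gaussian capacity bound, its leakage is at most
$$\frac K2\ln\Big(1+\frac{\chi^2}{\varsigma^2}\Big)\le\frac{\bar B}2 .$$
So (2) holds on this channel.

By (12), removing the term $\varsigma\sum_k\nu_ku_k$ changes the output law by at most $\varsigma\sqrt{K\rho}/2$. Lemma 4 compares what remains with channel (1) under $Q'$. Since $\bar B\le K$,
$$\frac12\le\frac{\chi K}2\sqrt{\frac\rho{\bar B}}+C\chi\sqrt{K\rho}\le C\chi K\sqrt{\frac\rho{\bar B}} .$$
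Together with (17), this proves (b). ∎
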